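# Counting Lassoed Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elasso estimates a covariance matrix by tying its eigenvalues together in groups. We determine how many groups it finds when there is only one. For Marčenko–Pastur weights and a spherical normal population whose dimension $q$ is proportional to the sample size, we obtain the exact order of this number at every value of the tuning constant $\eta$. The order is $(\log q)^2$ at the critical value $\eta=1$, and $(\log q)^2+q(1-\eta)\log\{e/(1-\eta)\}$ below it.

## 1 Introduction and Motivation

The elasso of Tyler and Yi (2018) is a penalized covariance estimator with multiple eigenvalues. As its tuning constant $\eta$ increases, the estimated eigenvalues merge at a sequence of knots and form a tree. With the recommended Marčenko–Pastur weights, the value $\eta=1$ is critical. For a spherical normal population of high dimension, Tyler and Yi (section 5.2) conjecture that each of the last few knots tends to one, and they report that the largest tends to do so from above.

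This locates the top of the tree, but it does not say how large a model the method selects. We ask: *how many distinct eigenvalues does the elasso report when the population has only one?* Every split between two groups is then a false discovery, so this number is the baseline against which a fitted tree should be read. We know of no earlier result on it, either for the elasso or for other isotonic fits to the spectrum of a random matrix.

The two closest results concern independent observations.

- The isotonic regression of $q$ independent observations from a continuous distribution has about $\log q$ level sets (Sparre Andersen, 1954).
- An additive version of the elasso with equally spaced weights describes a gas of sticky gravitating particles at time $\sqrt\eta$. For independent uniform starting points, the number of clusters is asymptotic to $q(1-\eta)$ when $\eta<1$ (Vysotsky, 2008).

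Together these suggest the answer $\log q+q(1-\eta)$ for $\eta\le1$. We show that each term is too small by a logarithmic factor, which comes from the repulsion between sample eigenvalues. Our upper and lower bounds match up to constants along the whole path, both in expectation and in probability.

The proofs use several known ideas. Meyer and Woodroofe (2000) combine Stein's identity with the fact that the divergence of an isotonic regression is its number of level sets. Our lower bound starts from a nonlinear version of this. Changes of variables in the joint eigenvalue density are a standard tool, as in Johansson (1998). Narayanan, Sheffield and Tao (2023), among others, use the log-concavity of that density, and Dallaporta (2013) transfers estimates from complex to real Wishart matrices by interlacing.

Section 2 expresses the elasso through a concave majorant. The main result is Theorem 3.1 in section 3, where it is also applied to the knots. Section 4 states the four lemmas behind it and explains the extra logarithm. Some remarks are collected in section 5, and an appendix contains the proofs.

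## 2 The elasso as a concave majorant

Let $S_n$ be the covariance matrix, with divisor $n$, of a sample of size $n$ in $\mathbb R^q$, and let $d_1>\cdots>d_q>0$ be its eigenvalues. Let $F_{mp}$ be the Marčenko–Pastur distribution function with parameter $q/n$. Its support has endpoints $c_\pm=(1\pm\sqrt{q/n})^2$. Put
$$\xi(s)=F_{mp}^{-1}(1-s/q),\qquad \xi_j=\xi(j-\tfrac12),\qquad a_j=\xi_j-\bar\xi,\qquad b_j=1+\eta a_j,$$
where $\bar\xi$ is the mean of the $\xi_j$. The elasso retains the eigenvectors of $S_n$, and its eigenvalues $\hat\lambda_1,\dots,\hat\lambda_q$ minimize
$$\sum_{j=1}^q\{d_j/\lambda_j+b_j\log\lambda_j\}\quad\text{over }\lambda_1\ge\cdots\ge\lambda_q>0. \tag{1}$$

Write $\Delta_k=\hat\lambda_k-\hat\lambda_{k+1}$, and call $k$ a *split* if $\Delta_k>0$. Let $r(\eta)$ be the number of distinct $\hat\lambda_j$. By Theorem 3.1 of Tyler and Yi (2018), $r(\eta)$ is nonincreasing. If $\eta_{(1)}\ge\cdots\ge\eta_{(q-1)}$ are the knots, then
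$$r(\eta)=1+\#\{j:\eta_{(j)}>\eta\}. \tag{2}$$

Set $x_j=b_j\hat\lambda_j$, and let $A_k,B_k,D_k,X_k$ denote the sums of the first $k$ terms of $a,b,d,x$. The following description is standard in order restricted inference (Robertson, Wright and Dykstra, 1988).

**Lemma 2.1.** *Suppose $\eta>0$ and $b_q>0$. Then the $\hat\lambda_j$ are the successive slopes of the least concave majorant of the points $(B_k,D_k)$, $0\le k\le q$. Hence $D_k\le X_k$, with equality at every split and at $k=q$. The index $k$ is a split if and only if*
$$\min_{s<k}\frac{D_k-D_s}{B_k-B_s}>\max_{t>k}\frac{D_t-D_k}{B_t-B_k}, \tag{3}$$
*and the two sides then equal $\hat\lambda_k$ and $\hat\lambda_{k+1}$. The ratios $d_j/\hat\lambda_j$ decrease with $j$.*

In particular, $x$ majorizes $d$, and it does so separately on the two sides of any split.

## 3 The number of groups under sphericity

### 3.1 The order of the count

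From now on the population is $N_q(\mu,\sigma^2I)$, with $q\ge2$ and $\nu_o\le q/n\le1-\nu_o$ for a fixed $\nu_o>0$. The groups do not depend on $\sigma^2$, so we take $\sigma^2=1$. Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\nu_o$. Define
$$\epsilon=(1-\eta)_+,\qquad K=\min\{q,\;q^{-2}(\eta-1)_+^{-3}\},\qquad \rho(\eta)=\log^2(e+K)+q\epsilon\log(e/\epsilon).$$
Here $K=q$ for $\eta\le1$, and the last term of $\rho$ is zero for $\eta\ge1$.

**Theorem 3.1.** *Uniformly in $n$, $q$ and $\eta\ge0$,*
$$E\,r(\eta)\asymp\rho(\eta).$$
*Furthermore, for each $\gamma<1$ there is a constant $C_\gamma$, depending only on $\gamma$ and $\nu_o$, such that*
$$P\{\rho(\eta)/C_\gamma\le r(\eta)\le C_\gamma\,\rho(\eta)\}\ge\gamma .$$

The path therefore has four regimes.

| Range of $\eta$ | Order of the number of groups |
|---|---|
| $0\le\eta\le1-q^{-1}\log q$ | $q(1-\eta)\log\{e/(1-\eta)\}$ |
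| $1-q^{-1}\log q\le\eta\le1+q^{-1}$ | $\log^2q$ |
| $1+q^{-1}\le\eta\le1+q^{-2/3}$ | $1+\log^2\{q^{2/3}(\eta-1)\}$ |
| $\eta\ge1+q^{-2/3}$ | $1$ |

### 3.2 The knots

By (2), the theorem also locates the knots. Write $U\asymp_PV$ if, with probability tending to one, $U/V$ is positive, and if $\log(U/V)$ is bounded in probability.

**Corollary 3.1.** *Let $q\to\infty$ and $j\to\infty$.*

*a) If $j=o(\log^2q)$, then $P(\eta_{(j)}>1)\to1$ and $-\log\{q^{2/3}(\eta_{(j)}-1)\}\asymp_P\sqrt j$.*

*b) If $j/\log^2q\to\infty$ and $j=o(q)$, then $1-\eta_{(j)}\asymp_Pj/\{q\log(q/j)\}$.*

Part (a) confirms that the last knots lie above one. Part (b) shows that this stops after a number of knots of order $\log^2q$.

## 4 Spread and splits

In this section $q$ is large and $1/2\le\eta\le1+q^{-2/3}$, so that $b_j\asymp1$. The other values of $\eta$ are handled by monotonicity. For $1\le k<q$, let
$$k^*=\min(k,q-k),\qquad \delta_k=\xi_k-\xi_{k+1}\asymp q^{-2/3}(k^*)^{-1/3},\qquad L_k=\min(k^*,1/\epsilon).$$

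We first need the fluctuations of averages of eigenvalues, with no logarithmic loss. Put $\zeta_j=d_j-1-a_j$ and, for $k\le q/2$,
$$Y_k=\max_{k\le t\le q}\frac1t\max\Big\{\Big|\sum_{j\le t}\zeta_j\Big|,\ \Big|\sum_{j>q-t}\zeta_j\Big|\Big\}.$$
Let $Y_*=Y_{\lfloor q/2\rfloor}$ and $\Omega=\{Y_1\le q^{-1/2}\}$. On $\Omega$, all the $d_j$, $\hat\lambda_j$ and $x_j$ are of order one.

**Lemma 4.1.** *We have $EY_k^2\lesssim\delta_k^2$ and $P(\Omega^c)\lesssim\exp(-cq^{1/6})$.*

The spread of the fitted eigenvalues is easier to study than their number. We measure it in units of the local spacing, without and with a logarithmic weight:
$$J_0=\sum_{k<q}\frac{\Delta_k}{\delta_k},\qquad J_1=\sum_{k<q}\log(eL_k)\frac{\Delta_k}{\delta_k}.$$
Write $\rho=\rho(\eta)$ and $\rho_o=\log(e+K)+q\epsilon$.

**Lemma 4.2.** *a) We have $EJ_0\lesssim\rho_o$ and $EJ_1\lesssim\rho$.*

*b) If $\eta\ge1$ or $q\epsilon\ge\log q$, then $P(J_1\ge c\rho)\ge1-C/\log(e+K)$.*

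If a typical nonzero jump $\Delta_k$ were as large as the spacing $\delta_k$, the count would be of order $J_0$, in line with the guess in section 1. However, opening a split pulls apart pairs of eigenvalues at every distance up to about $L_k$ spacings, and each dyadic range of distances resists by a comparable amount. This suggests that a typical jump is only $\delta_k/\log L_k$, and hence that the count is of order $J_1$. The next two lemmas prove this conclusion.

**Lemma 4.3.** *We have $E\,r(\eta)\lesssim EJ_1+\rho_o$.*

**Lemma 4.4.** *There is a random variable $\mathcal E\ge0$ with $E\mathcal E\lesssim\rho_o$ such that $J_1\lesssim r(\eta)+\mathcal E$ on $\Omega$.*

## 5 Concluding remarks

The cost of missing the critical value is very asymmetric. A fixed $\eta<1$ leaves a positive proportion of the eigenvalues distinct, whereas $\eta=1+q^{-2/3}$ leaves a number of groups that is bounded in probability. At $\eta=1$ all the fitted eigenvalues converge to the true value, by (A.6) below, yet the number of false splits diverges. Accurate estimation therefore does not make the reported multiplicities reliable.

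Theorem 3.1 gives orders only. We have not shown that $r(1)/\log^2q$ converges. The proof uses the Wishart density throughout, so it does not cover non-normal or spiked populations.

## Appendix: Proofs and some technical details

### Proofs for section 2

*Proof of Lemma 2.1:* Let $\lambda_j$ be the slopes of the majorant. In the variables $\log\lambda_j$, the function (1) is strictly convex with gradient $b_j-d_j/\lambda_j$. The partial sums of this gradient are nonnegative, and they vanish at the vertices of the majorant and at $q$. These are the Kuhn–Tucker conditions, so $\lambda=\hat\lambda$. Condition (3) says that $(B_k,D_k)$ is a vertex.

The ratios $d_j/\hat\lambda_j$ clearly decrease within a group. At a split, $d_k/\hat\lambda_k\ge b_k>b_{k+1}\ge d_{k+1}/\hat\lambda_{k+1}$. $\square$

### Proofs for section 3

*Proof of Theorem 3.1:* We may assume that $q$ is large. Lemmas 4.2(a) and 4.3 give $Er(\eta)\lesssim\rho(\eta)$ for $1/2\le\eta\le1+q^{-2/3}$. This extends to larger $\eta$ by monotonicity, and to smaller $\eta$ because $r\le q$. Markov's inequality gives the upper bound in probability. It remains to prove the lower bound in probability, which implies the one in expectation.

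In the range of section 4, suppose that $\eta\ge1$ or $q\epsilon\ge\log q$. Lemmas 4.1, 4.2(b) and 4.4 give
$$P\{r(\eta)<c\rho\}\lesssim\frac1{\log(e+K)}+\frac{\rho_o}{\rho}\lesssim\frac1{\log(e+K)}+\frac1{\log(e/\epsilon)}.$$
This is as small as we wish once $K\ge K_\gamma$ and $\epsilon\le\epsilon_\gamma$. Three cases remain.

- If $K<K_\gamma$, then $\rho$ is bounded, and $r\ge1$ suffices.
- If $0<q\epsilon<\log q$, then $r(\eta)\ge r(1)$ and $\rho(\eta)\lesssim\rho(1)$.
- If $\epsilon>\epsilon_\gamma$, then $r(\eta)\ge r(1-\epsilon_\gamma)$ and $\rho(\eta)\lesssim\rho(1-\epsilon_\gamma)/\epsilon_\gamma$. $\square$

*Proof of Corollary 3.1:* By (2), $\eta_{(j)}>\eta$ if and only if $r(\eta)>j$. Fix $t>0$. In case (a), the choice $\eta=1+q^{-2/3}e^{-t\sqrt j}$ gives $\rho(\eta)\sim9t^2j$. In case (b), the choice $\eta=1-tj/\{q\log(q/j)\}$ gives $\rho(\eta)\sim tj$. Apply Theorem 3.1 with $t$ small and with $t$ large. $\square$

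### Technical details for section 4

The assumptions of section 4 hold for the rest of the appendix. For a vector $y$, write $y_{ij}=y_i-y_j$. Set $q^*=1$ and $\delta_q=\delta_{q-1}$.

The Marčenko–Pastur density is a smooth positive multiple of $\{(c_+-t)(t-c_-)\}^{1/2}$. Hence, for $0<s<q$ and $i<j$,
$$|\xi'(s)|\asymp q^{-2/3}(s^*)^{-1/3},\qquad|\xi''(s)|\lesssim|\xi'(s)|/s^*,\qquad\xi_{ij}\asymp(j-i)\min_{i\le l<j}\delta_l. \tag{A.1}$$
Comparing monotone sums with integrals gives, for $k<q$,
$$|\bar\xi-1|\lesssim1/q,\qquad\Big|A_k-\int_0^k(\xi-1)\Big|\lesssim(k^*/q)^{2/3},\qquad A_k\asymp k^*. \tag{A.2}$$

When $k$ is fixed, let $p_i=k+1-i$ for $i\le k$ and $p_i=i-k$ for $i>k$. Put
$$\omega(p)=p\,q^{-2/3}(k^*+p)^{-1/3}.$$
Every spacing $\delta_l$ with $|l-k|\le p$ is then at least $c\,\omega(p)/p$.

With $\alpha=(n-q-2)/2\asymp q$, the density of $d$ on the cone $d_1>\cdots>d_q>0$ is
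$$f(d)\propto\prod_jd_j^{\alpha}e^{-nd_j/2}\prod_{i<j}d_{ij},$$
which is log-concave. We use the following published results.

(i) Let $V$ be a seminorm of an affine function of a log-concave random vector. If $P(V\le m)\ge2/3$, then $P(V>tm)\le Ce^{-ct}$. In particular, the $L^1$, $L^2$ and $L^4$ norms of $V$ are comparable (Borell, 1974).

(ii) For Lipschitz $g$, the inequality of Brascamp and Lieb (1976) gives
$$\operatorname{var}g(d)\le E\sup_{y\ne0}\frac{(\nabla g\cdot y)^2}{\|y\|_d^2},\qquad \|y\|_d^2=\alpha\sum_j\frac{y_j^2}{d_j^2}+\sum_{i<j}\frac{y_{ij}^2}{d_{ij}^2}.$$

(iii) The variables $q^{2/3}(d_1-c_+)$ and $q^{2/3}(d_q-c_-)$ are bounded in probability (Johnstone, 2001; Feldheim and Sodin, 2010). By (i), they are bounded in $L^2$.

(iv) Superpose the spectra of independent real Wishart matrices $W_q(n-1,I)$ and $W_{q+1}(n,I)$. The points of even rank are distributed as the spectrum of a complex Wishart matrix of order $q$ with $n-1$ degrees of freedom (Forrester and Rains, 2001, Theorem 4.3). The number of eigenvalues of that complex matrix in a half-line is distributed as a sum of independent Bernoulli variables (Hough et al., 2006). Its mean is within $O(1)$ of the Marčenko–Pastur value (Götze and Tikhomirov, 2005).

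The first auxiliary lemma bounds the cost of moving the eigenvalues.

**Lemma A.1.** *Fix $k\le q$ and set $d_{q+1}=0$. Let $v$ be a Lipschitz function with $|v'|\le1/2$ that vanishes on $[0,d_{k+1}]$. It may depend measurably on $d_{k+1},\dots,d_q$. Let $T_s$ replace each $d_j$ by $d_j+sv(d_j)$, and put*
$$W=\sum_{i<j}\Big\{\frac{v(d_i)-v(d_j)}{d_{ij}}\Big\}^2+\sum_{i\le k}v'(d_i)^2+\alpha\sum_i\frac{v(d_i)^2}{d_i^2}.$$
*If $W\le W_o$ on an event $\mathcal A$, then for $0<\theta\le1$,*
$$P(\mathcal A)^{1+\theta}\le e^{4\theta W_o}\,P(T_\theta\mathcal A)\,P(T_{-1}\mathcal A)^\theta .$$

*Proof:* For $|s|\le1$, the map $T_s$ is injective, preserves the cone, and fixes $d_{k+1},\dots,d_q$. Changing variables in $d_1,\dots,d_k$ gives $P(T_s\mathcal A)=E[e^{\Lambda(s)};\mathcal A]$, where
$$\Lambda(s)=\log\{f(T_sd)/f(d)\}+\sum_{i\le k}\log\{1+sv'(d_i)\}.$$
Here $\Lambda(0)=0$ and $\Lambda''\ge-4W$. Hence $\Lambda(\theta)+\theta\Lambda(-1)\ge-4\theta W_o$ on $\mathcal A$, and Hölder's inequality finishes the proof. $\square$

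Near a split, $W$ has a deterministic bound. For $k<q$, let $u$ be $b_{k+1}$ times the right side of (3), and set $z_i=(d_i-u)/\delta_k$. Then $u\ge d_{k+1}$, and $u$ depends only on $d_{k+1},\dots,d_q$. At a split, $u=x_{k+1}$.

**Lemma A.2.** *Let $1\le L\le k^*$. Let $\chi$ be Lipschitz and vanish outside $(0,CL)$, with $|\chi|\le1$ and $|\chi'(z)|\le\min(1/2,2/|z|)$. Take $v(t)=\delta_k\chi\{(t-u)/\delta_k\}$. Then, on $\Omega\cap\{\Delta_k>0\}$, we have $z_k\ge c$ and $W\lesssim\log(eL)$.*

*Proof:* By (3),
$$d_i\ge\frac{D_k-D_{i-1}}{p_i}\ge\hat\lambda_{k+1}\frac{B_k-B_{i-1}}{p_i}\ge u+c\,\omega(p_i)\qquad(i\le k),$$
$$d_i\le\frac{D_i-D_k}{p_i}\le\hat\lambda_{k+1}\frac{B_i-B_k}{p_i}\le u-c(1-1/p_i)\,\omega(p_i)\qquad(i>k).$$
Thus $z_k\ge c$, and $1+|z_i|\gtrsim\min(p_i,L^{1/3}p_i^{2/3})$ for every $i$. In particular, only $O(L)$ of the $z_i$ lie in $(0,CL)$.

The divided difference of $\chi$ at $z$ and $z'$ is $O\{1/(1+|z|+|z'|)\}$. At most $O\{\min(p,L)\}$ pairs with $\max(p_i,p_j)=p$ contribute to $W$. Therefore
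$$W\lesssim\sum_{p\le L}p^{-1}+L\sum_{p>L}L^{-2/3}p^{-4/3}+qL\delta_k^2\lesssim\log(eL).\qquad\square$$

### Proofs for section 4

*Proof of Lemma 4.1:* Let $N(t)=\#\{j:d_j>t\}$ and $\bar N(t)=q\{1-F_{mp}(t)\}$. Let $N'$ and $N''$ be the corresponding counts for the second real matrix and the complex matrix in (iv), each divided by $n$.

Then $|N+N'-2N''|\le1$, and $|EN-EN'|\le2$ by interlacing. By Jensen's inequality, the fourth central moment of $N$ is at most that of $N+N'$. Replacing $n-1$ by $n$, in both the scale and the parameter, changes the Marčenko–Pastur distribution function by $O(1/q)$. Hence
$$|EN-\bar N|\lesssim1,\qquad E(N-EN)^4\lesssim\{1+\min(\bar N,q-\bar N)\}^2. \tag{A.3}$$

*Means.* For $k\le q/2$,
$$D_k-\int_0^k\xi=\int_0^\infty\{\min(N,k)-\min(\bar N,k)\}\,dt .$$
The part of the integral outside $[c_-,c_+]$ is bounded in absolute value by $N(c_+)|d_1-c_+|+\{q-N(c_-)\}|d_q-c_-|$. This has mean $O(q^{-2/3})$ by (iii) and (A.3).

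Inside the interval, use
$$0\le\min(EN,k)-E\min(N,k)\le E(|N-EN|-|EN-k|)_+.$$
At $t=\xi(s)$, this and (A.3) bound the absolute value of the mean of the integrand by a constant times
$$1\{s\le k+C\}+\min\{(1+s)^{1/2},\,(1+s)^2/|s-k|^3\}.$$
By (A.1), the integral of this bound against $|\xi'(s)|\,ds$ is $O\{(k/q)^{2/3}\}$.

The same argument with $q-N$ in place of $N$ treats the $k$ smallest eigenvalues. Using (A.2) and $ED_q=q-q/n$, we obtain, for all $t\le q$,
$$\Big|E\sum_{j\le t}\zeta_j\Big|\lesssim(t/q)^{2/3},\qquad E(d_1-d_t)^2\lesssim(t/q)^{4/3}. \tag{A.4}$$
For $t\le q/2$, the second bound follows from the first, from (i), and from $d_t\ge(D_{2t}-D_t)/t$. For larger $t$ it follows from (iii).

*Fluctuations.* If $\mu_1+\cdots+\mu_t=0$, then $(\sum_{j\le t}\mu_jy_j)^2\le|\mu|^2t^{-1}(d_1-d_t)^2\|y\|_d^2$. So (ii) gives
$$\operatorname{var}\sum_{j\le t}\mu_jd_j\lesssim|\mu|^2t^{-1}(t/q)^{4/3}. \tag{A.5}$$
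Apply this to $D_t/t-D_{t'}/t'$, where $t'=\min(2t,q)$, and telescope. Since $\operatorname{var}D_q\le2$, we get $\operatorname{var}D_t\lesssim(t/q)^{4/3}$. Another application of (A.5) then gives
$$\operatorname{var}(D_j-D_i)\lesssim\{(j-i)/t\}(t/q)^{4/3},\qquad 0\le i<j\le t .$$
By (i), the same bound holds for the squared $L^4$ norm of the centered increment. Dyadic chaining yields
$$\Big\|\max_{j\le t}|D_j-ED_j|\Big\|_4\lesssim(t/q)^{2/3}\sum_{l\ge0}2^{l/4-l/2}.$$

Combine this with (A.4), divide by $t$, and sum over the doubling values $t=k,2k,\dots,q$. The smallest eigenvalues are treated in the same way, so $\|Y_k\|_2\lesssim\delta_k$. Finally, $Y_1$ is a norm of $\zeta$, and (i) gives the bound on $P(\Omega^c)$. $\square$

*Proof of Lemma 4.2, part (a):* Let $k\le q/2$, and let $t$ be the last index in the group containing $k$. Then $\hat\lambda_k\le D_t/B_t$ and $D_t\le B_t+\epsilon A_t+tY_k$. With the corresponding bound from the lower end, this gives
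$$|\hat\lambda_j-1|\lesssim Y_k+\epsilon\qquad(k\le j\le q+1-k). \tag{A.6}$$
Also, for $j<q$,
$$M_j:=D_j-B_jD_q/q=(1-\eta)A_j+O(j^*Y_{j^*}). \tag{A.7}$$
At a split $M_j>0$, since a vertex of the majorant lies above the chord. So a split with $j^*\ge k$ forces $\eta-1\le CY_k$.

For $k=1,2,4,\ldots\le q/2$, put $\mathcal I_k=\{j<q:k\le j^*<2k\}$ and $\pi_k=\min\{1,(K/k)^{1/3}\}$. We have shown that
$$\sum_{j\in\mathcal I_k}\Delta_j\lesssim(Y_k+\epsilon)\,1\{CY_k\ge\eta-1\}.$$
When $K<q$ we have $\delta_k/(\eta-1)\asymp(K/k)^{1/3}$. Lemma 4.1 therefore gives
$$P(\mathcal I_k\text{ contains a split})\lesssim\pi_k,\qquad E\sum_{j\in\mathcal I_k}\Delta_j/\delta_j\lesssim\pi_k+\epsilon/\delta_k. \tag{A.8}$$
Summing over $k$, without and with the weights $\log(eL_j)$, proves (a).

*Part (b):* Since $D_k\le X_k$ and $D_q=X_q$, summation by parts gives
$$(M_k)_+\le\sum_{j<q}\Delta_j\,B_{\min(j,k)}\{q-B_{\max(j,k)}\}/q\lesssim\sum_{j<q}\min(j^*,k)\Delta_j. \tag{A.9}$$

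Suppose first that $q\epsilon\ge\log q$, so that $\rho\asymp q\epsilon\log(e/\epsilon)$. Take $k=\lfloor q/2\rfloor$. By (A.7) and Lemma 4.1, $M_k\ge cq\epsilon$ outside an event of probability $O(1/\log q)$. Since $1/\epsilon\le q$, we have $(j^*/q)^{2/3}\log(e/\epsilon)\lesssim\log(eL_j)$. Thus (A.9) gives $J_1\gtrsim(M_k)_+\log(e/\epsilon)$, as required.

Now let $\eta\ge1$. We may assume that $K$ is large. We first show that, for a large constant $k_o$ and a small constant $c_o$,
$$P(M_k\ge k\delta_k)\ge c\qquad(k_o\le k\le c_oK). \tag{A.10}$$
Choose $C$ so that $\mathcal A=\{Y_k\le C\delta_k\}$ has probability at least $1/2$. Here $\eta-1\lesssim\delta_k$, so (A.7) gives $M_k\ge-C_1k\delta_k$ on $\mathcal A$. The inequalities $d_j\ge(D_{2j}-D_j)/j\ge d_{2j}$ show that, on $\mathcal A$ and for $k_o$ large,
$$c_+-d_k\le C_2k\delta_k,\qquad c_+-d_j\gtrsim(j/q)^{2/3}\quad(j\ge2k).$$

Let $v$ be zero below $c_+-2C_2k\delta_k$, equal to $(2C_1+2)\delta_k$ above $c_+-C_2k\delta_k$, and linear in between. For $k_o$ large and $c_o$ small, this nonrandom $v$ is admissible in Lemma A.1, applied to all $q$ coordinates.

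On $\mathcal A$ it moves $O(k)$ eigenvalues, and its divided difference for a pair $i<j$ is $O\{\min(k^{-1},k^{-1/3}j^{-2/3})\}$. Hence $W\lesssim1$, and so $P(T_1\mathcal A)\ge c$. The map $T_1$ raises $D_k$ by $(2C_1+2)k\delta_k$. It raises $B_kD_q/q$ by $O(k^2\delta_k/q)$, which is at most half as much when $c_o$ is small. This proves (A.10).

Next let
$$\Theta=\sum_k(\log k)\frac{(M_k)_+}{k\delta_k},$$
summed over the powers of two in $[k_o,c_oK]$. By (A.10), $E\Theta\gtrsim\log^2K$. By (A.9), $\Theta\lesssim J_1$, because $\sum_k(\log k)\min(j^*,k)/(k\delta_k)\lesssim\log(ej^*)/\delta_j$.

To bound the variance of $\Theta$, let $\bar y_t$ be the mean of $y_1,\dots,y_t$. With $t$ running over the powers of two below $q$, and $t'=\min(2t,q)$,
$$|\nabla\Theta\cdot y|\lesssim(\log K)\Big\{q|\bar y_q|+\sum_tq^{2/3}\min(t,K)^{1/3}|\bar y_t-\bar y_{t'}|\Big\}.$$
The Cauchy–Schwarz inequality gives $q|\bar y_q|\lesssim d_1\|y\|_d$ and
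$$|\bar y_t-\bar y_{t'}|^2\le t^{-2}(d_1-d_{t'})^2\sum_{i\le t<j\le t'}y_{ij}^2/d_{ij}^2 .$$
These sets of pairs are disjoint for different $t$. So (ii) and (A.4) yield
$$\operatorname{var}\Theta\lesssim\log^2K\Big\{1+\sum_t\min(1,K/t)^{2/3}\Big\}\lesssim\log^3K .$$
Chebyshev's inequality completes the proof. $\square$

*Proof of Lemma 4.3:* Fix $k<q$, and put $L=L_k$, $\theta=1/\log(eL)$ and $\mathcal A=\Omega\cap\{\Delta_k>0\}$. Apply Lemmas A.1 and A.2 with
$$\chi(z)=\tfrac12\big[\min\{z,\,1,\,2-z/(C_3L)\}\big]_+,$$
where $C_3\ge1$ is chosen below. If $P(\mathcal A)\ge L^{-2}$, then $P(\mathcal A)^\theta\ge e^{-2}$. In every case, therefore,
$$P(\mathcal A)\lesssim L^{-2}+P(T_\theta\mathcal A).$$

Let $d\in\mathcal A$, and mark quantities computed from $d'=T_\theta d$ by a prime. By (3), $k$ is a split for $d'$, and $\hat\lambda'_{k+1}=\hat\lambda_{k+1}$. Suppose that its group $\{s,\dots,k\}$ has at most $L$ members and that $\Delta'_k\le\delta_k$. Then, by (A.1),
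$$d_s\le d'_s\le b_s\hat\lambda'_k\le u+C_3L\delta_k$$
for a constant $C_3$ that does not depend on $\chi$. Every member of the group thus has $c\le z_i\le C_3L$, and has been raised by at least $c\theta\delta_k$. By (3), $\Delta'_k\ge c\theta\delta_k$. It follows that
$$P(\mathcal A)\lesssim L_k^{-2}+P\{\Delta_k\ge c\delta_k/\log(eL_k)\}+P(\text{a group with more than }L_k\text{ members ends at }k).$$

Now sum over $k$. The first terms total $O(1+q\epsilon)$, and the second total $O(EJ_1)$ by Markov's inequality. In a set $\mathcal I_k$, at most $O(1+k\epsilon)$ indices $j$ end a group with more than $L_j$ members, and none does unless $\mathcal I_k$ contains a split. By (A.8), the third terms total $O(\rho_o)$. Finally, $qP(\Omega^c)\lesssim1$. $\square$

The proof of Lemma 4.4 needs three more lemmas. For $y_1>\cdots>y_q>0$, define
$$H(y)=\frac n2\sum_jy_j-\frac{n-q}2\sum_j\log y_j-\sum_{i<j}\log y_{ij},$$
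$$Z_k(y)=\sum_{i\le k}y_i\partial_iH(y)=\frac12\Big\{n\sum_{i\le k}y_i-(n-1)k-\sum_{i\le k<j}\frac{y_i+y_j}{y_{ij}}\Big\}.$$
Let $\beta_j=1+\max(\eta,1)a_j$, so that $b=(1-\epsilon)\beta+\epsilon\mathbf 1$. Put $\widetilde Z_k=Z_k(\beta)-\frac12\sum_{i\le k}\beta_i$, and note that $\widetilde Z_q=0$.

**Lemma A.3.** *If $\eta\le1$, then $|\widetilde Z_k|\lesssim1/\delta_k$. If $\eta>1$, then $\widetilde Z_k\ge-C/\delta_k$.*

*Proof:* For $\eta\ge1$,
$$2\widetilde Z_k=(n-1)\eta A_k-\sum_{i\le k<j}\frac{2/\eta+a_i+a_j}{a_{ij}},$$
which increases with $\eta$. It therefore suffices to treat $\eta=1$.

The Stieltjes transform of the Marčenko–Pastur law gives the principal value identity
$$q\int\frac{t+t'}{t-t'}\,dF_{mp}(t')=n(t-1),\qquad c_-<t<c_+.$$
Integrating and using antisymmetry,
$$\int_0^k\!\!\int_k^q\frac{\xi(s)+\xi(t)}{\xi(s)-\xi(t)}\,dt\,ds=n\int_0^k(\xi-1).$$

Apply the midpoint rule on unit cells. The cell $(k,k+1)$ contributes $O(1/\delta_k)$ to both the sum and the integral. On $[i-1,i]$, the difference $\xi(s)-\xi_i$ is $O(\delta_i)$ and has mean $O(\delta_i/i^*)$. By Taylor's theorem in the values $\xi(s)$ and $\xi(t)$, the error on any other cell $(i,j)$ is at most a constant times
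$$(\delta_i/i^*+\delta_j/j^*)\,\xi_{ij}^{-2}+(\delta_i^2+\delta_j^2)\,\xi_{ij}^{-3}.$$
Now $\xi_{ij}\gtrsim\omega\{\max(p_i,p_j)\}$, and $\omega(p)/p^{2/3}$ is increasing. Summing over one index of each pair bounds the total error by a constant times
$$q^{2/3}\sum_{i=1}^q\Big\{\frac{(k^*+p_i)^{2/3}}{(i^*)^{4/3}\,p_i}+\frac{k^*+p_i}{(i^*)^{2/3}\,p_i^2}\Big\}.$$
The summand is $O\{(k^*)^{1/3}p_i^{-2}\}$ when $p_i\le k^*/2$, and $O\{(i^*)^{-4/3}\}$ otherwise. The total error is thus $O(1/\delta_k)$. With (A.2),
$$\sum_{i\le k<j}\frac{\xi_i+\xi_j}{\xi_{ij}}=nA_k+O(1/\delta_k).$$
Both sides are $O(qk^*)$. Replacing $\xi$ by $\beta$ and $n$ by $n-1$ changes them by $O(k^*)$, which is $O(1/\delta_k)$. $\square$

Set
$$\psi_{ij}=\frac{(x_{ij}-\beta_{ij})^2}{x_{ij}\beta_{ij}},\qquad\Psi=\sum_{i<j}\psi_{ij}.$$
At a split $k$, define
$$Q_k=\sum_{i\le k<j}\frac{\psi_{ij}}{\hat\lambda_{ij}},\qquad R_k=Z_k(d)-Z_k(x)=\sum_{i\le k<j}\Big(\frac{x_j}{x_{ij}}-\frac{d_j}{d_{ij}}\Big),$$
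and let both be zero elsewhere. Note that $\sum_k\Delta_kQ_k\le\Psi$.

At a split, majorization shows that $\Gamma(t)=\sum_{i\le k}\{(x_i-t)_+-(d_i-t)_+\}$ is nonnegative and supported in $[x_k,x_1]$. For $g\in C^2(u,\infty)$,
$$\sum_{i\le k}\{g(x_i)-g(d_i)\}=\int g''\,\Gamma. \tag{A.11}$$
Let $g_k(t)=\sum_{j>k}x_j/(t-x_j)$. For $i\le k$, majorization on the other side of the split gives $\sum_{j>k}d_j/d_{ij}\le g_k(d_i)$. Hence
$$R_k\ge\int g_k''\,\Gamma\ge0. \tag{A.12}$$

**Lemma A.4.** *There is a random variable $\mathcal E_1\ge0$ with $E\mathcal E_1\lesssim\rho_o$ such that, on $\Omega$,*
$$\sum_k\Delta_k(R_k+Q_k)\lesssim r(\eta)+\mathcal E_1.$$

*Proof:* Put $\varphi_j=1-1/\hat\lambda_j$ and $\Phi=\sum_j\varphi_jd_j\partial_jH(d)$. We bound $\Phi$ from both sides.

*Lower bound.* Since $\varphi_jx_j=x_j-b_j$ and $Z_q(d)=Z_q(x)$, summation by parts gives
$$\Phi=\sum_{k<q}(\varphi_k-\varphi_{k+1})R_k+(1-\epsilon)(x-\beta)\cdot\nabla H(x)+\epsilon\,(x-\mathbf 1)\cdot\nabla H(x).$$
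On $\Omega$ we have $\varphi_k-\varphi_{k+1}\asymp\Delta_k$.

For the second term, $(x-\beta)\cdot\{\nabla H(x)-\nabla H(\beta)\}\ge\Psi$, while
$$(x-\beta)\cdot\nabla H(\beta)=\sum_{k<q}\Big(\frac{x_k}{\beta_k}-\frac{x_{k+1}}{\beta_{k+1}}\Big)\widetilde Z_k+\frac{D_q-q}2 .$$
The difference in parentheses equals $\Delta_k$ if $\eta\ge1$, and is $O(\Delta_k+\epsilon\delta_k)$ otherwise. By Lemma A.3, the right side is at least $-C(J_0+q\epsilon+qY_*)$.

For the third term,
$$(x-\mathbf 1)\cdot\nabla H(x)=\frac n2(D_q-q)+\frac{n-q}2\Big(\sum_j\frac1{x_j}-q\Big)-\binom q2 .$$
Majorization and convexity give
$$\sum_j\frac1{x_j}\ge\sum_j\frac1{d_j}\ge\sum_j\frac1{1+a_j}-\sum_j\frac{\zeta_j}{(1+a_j)^2}\ge\frac{nq}{n-q}-C(1+qY_*).$$
The last step uses $\int t^{-1}dF_{mp}=n/(n-q)$ and summation by parts, all partial sums of $\zeta$ being at most $2qY_*$ in absolute value. Hence $(x-\mathbf 1)\cdot\nabla H(x)\ge-Cq(1+qY_*)$. Altogether, on $\Omega$,
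$$\Phi\ge c\sum_k\Delta_kR_k+\tfrac12\Psi-C\{J_0+(1+q\epsilon)(1+qY_*)\}. \tag{A.13}$$

*Upper bound.* For $0<s\le1/2$, consider the map $d_j\mapsto d_j(1-s\varphi_j)$. It multiplies the decreasing ratios $d_j/\hat\lambda_j$ by $(1-s)\hat\lambda_j+s$, so it preserves the cone. By the Kuhn–Tucker conditions, the image has the same groups, with fitted values $(1-s)\hat\lambda_j+s$. The map is therefore injective.

Outside a null set, the groups are locally constant. A group $G$, with common value $\varphi_G$, contributes the factor $(1-s)(1-s\varphi_G)^{|G|-1}$ to the Jacobian. Consequently $Ee^{\Lambda}\le1$, where
$$\Lambda=\frac{ns}2\sum_j d_j\varphi_j+\alpha\sum_j\log(1-s\varphi_j)+\sum_{i<j}\log(1-s\kappa_{ij})+\sum_G\log\{(1-s)(1-s\varphi_G)^{|G|-1}\}$$
and $\kappa_{ij}=(d_i\varphi_i-d_j\varphi_j)/d_{ij}$. We have $\varphi_j\le1$, and $\kappa_{ij}\le1$ by Lemma 2.1. Since $\log(1-t)\ge-t-t^2$ for $t\le1/2$,
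$$\Phi\le\frac\Lambda s+\sum_G(1-\varphi_G)+s\Big\{(\alpha+1)\sum_j\varphi_j^2+\sum_{i<j}\kappa_{ij}^2+r(\eta)\Big\}. \tag{A.14}$$

To bound $\kappa_{ij}=\varphi_i+d_j\varphi_{ij}/d_{ij}$ on $\Omega$, suppose there is a split $k$ with $i\le k<j$. Comparing the averages of $d$ over $\{i,\dots,k\}$ and $\{k+1,\dots,j\}$ by means of (3) and (A.1) gives $d_{ij}\gtrsim\beta_{ij}$. Also $d_i/d_j\ge\hat\lambda_i/\hat\lambda_j$, so $d_{ij}\gtrsim\hat\lambda_{ij}$. Since
$$x_{ij}=b_i\hat\lambda_{ij}+(1-\epsilon)\hat\lambda_j\beta_{ij},$$
it follows that $d_{ij}^2\gtrsim x_{ij}\beta_{ij}$ and $\hat\lambda_{ij}^2\lesssim(x_{ij}-\beta_{ij})^2+(\varphi_j^2+\epsilon^2)\beta_{ij}^2$. Therefore
$$\kappa_{ij}^2\lesssim\psi_{ij}+\varphi_i^2+\varphi_j^2+\epsilon^2 .$$
This also holds within a group, where $\kappa_{ij}=\varphi_i$.

The expression in braces in (A.14) is thus $O\{\Psi+r(\eta)+U\}$, with $U=q\sum_j\{(\hat\lambda_j-1)^2+\epsilon^2\}$. By (A.6) and Lemma 4.1, $EU\lesssim1+q^2\epsilon^2\lesssim\rho_o^2$.

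Take $s=c/\rho_o$, with $c$ so small that the coefficient of $\Psi$ from (A.14) is at most $1/4$. Comparing with (A.13) proves the lemma with
$$\mathcal E_1=\rho_o\Lambda_++U/\rho_o+J_0+(1+q\epsilon)(1+qY_*).$$
Its mean is $O(\rho_o)$, by $E\Lambda_+\le1$ and Lemmas 4.1 and 4.2(a). $\square$

The last lemma supplies the logarithm. If $R_k+Q_k$ is small, then the eigenvalues near the split imitate a lattice on many scales at once, and this is very unlikely.

**Lemma A.5.** *There are constants $\tau>0$ and $L_o$ such that, whenever $L_k\ge L_o$, the event*
$$\mathcal A_k=\Omega\cap\{\Delta_k>0,\ R_k+Q_k\le\tau\delta_k^{-1}\log L_k\}$$
*has probability at most $L_k^{-3}$. On this event, $\Delta_k\lesssim\delta_k\log L_k$.*

*Proof:* Write $L=L_k$, $\delta=\delta_k$ and $w=\lfloor L^{1/4}\rfloor$. The implied constants below do not depend on $\tau\in(0,1)$, and $L$ is taken large in terms of $\tau$. On $\Omega$, for $|j-k|\le2w$, (A.1) and (A.6) give
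$$x_j-x_{j+1}=b_j\Delta_j+\delta\{1+O(L^{-1/2})\},\qquad\beta_j-\beta_{j+1}=\delta\{1+O(L^{-1/2})\}. \tag{A.15}$$

*Step 1: the fit varies little near $k$.* Let $V=\hat\lambda_{k-w}-\hat\lambda_{k+w}$, and suppose $V\ge\delta$. Consider the $w^2$ pairs with $k-2w<i\le k-w$ and $k+w\le j<k+2w$. For each of them, (A.15) gives $x_{ij}-\beta_{ij}\asymp\hat\lambda_{ij}\ge V$ and $\beta_{ij}\asymp w\delta$. Hence $\psi_{ij}/\hat\lambda_{ij}\gtrsim\min(V,w\delta)/(w\delta)^2$, and so $Q_k\gtrsim\min(V,w\delta)/\delta^2$.

Whether or not $V\ge\delta$, we conclude that on $\mathcal A_k$,
$$\Delta_k\le V\lesssim\tau\delta\log L. \tag{A.16}$$

*Step 2: many scales resemble a lattice.* Let $\ell$ run over the $m\asymp\log L$ powers of two in $[L^{1/10},L^{1/5}]$, and put $I_\ell=(u+\ell\delta,u+2\ell\delta)$. On $\mathcal A_k$, the points $x_{k+1},\dots,x_{k+\ell}$ lie within $2\ell\delta$ of $u$. Thus $g_k''\gtrsim\ell^{-2}\delta^{-3}$ on $I_\ell$.

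Let $V_\ell$ be the sum of $\Delta_j$ over the gaps $[x_{j+1},x_j]$ that meet $I_\ell$. By (A.15) and (A.16), each such gap has $k-w\le j\le k$ and meets at most two of the intervals. So (A.12) and (A.16) give
$$\sum_\ell\Big\{(\ell\delta)^{-2}\int_{I_\ell}\Gamma+V_\ell/\delta\Big\}\lesssim\tau\log L .$$
For at least half of the scales, the summand is $O(\tau)$.

Take such an $\ell$ and a fixed $g\in C_c^\infty(1,2)$. There are $O(\ell)$ gaps meeting $I_\ell$, each of length $O(\delta)$. The trapezoidal rule and (A.15) yield
$$\sum_{i\le k}g\Big(\frac{x_i-u}{\ell\delta}\Big)=\ell\int g+O(V_\ell/\delta+\ell L^{-1/2}+1/\ell).$$
By (A.11), replacing $x$ by $d$ changes the left side by $O(\tau)$. Hence
$$\sum_{i\le k}g(z_i/\ell)=\ell\int g+O(\tau). \tag{A.17}$$

*Step 3: this is unlikely.* Fix a nonzero $h\in C_c^\infty(1,2)$ with $|h'|,|h''|\le1$. For a set $\mathcal S$ of at least $m/2$ scales, let $\mathcal A_{\mathcal S}$ be the part of $\mathcal A_k$ on which (A.17) holds for both $g=h$ and $g=(h')^2$ at every $\ell\in\mathcal S$. By Step 2, these events cover $\mathcal A_k$.

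For $\mathbf s\in[-1,1]^{\mathcal S}$, the function
$$\chi(z)=\sum_{\ell\in\mathcal S}s_\ell\,h'(z/\ell)$$
satisfies the conditions of Lemma A.2. Let $T^{\mathbf s}$ be the corresponding map $T_1$. It leaves $u$ unchanged and carries each $I_\ell$ onto itself. Starting from a point of $\mathcal A_{\mathcal S}$, the new positions $z'_i=z_i+\chi(z_i)$ satisfy, for $\ell\in\mathcal S$,
$$\sum_{i\le k}h(z'_i/\ell)=\sum_{i\le k}h(z_i/\ell)+\Big\{\frac{s_\ell}\ell+O(\ell^{-2})\Big\}\sum_{i\le k}h'(z_i/\ell)^2=\ell\int h+s_\ell\int(h')^2+O(\tau).$$
The image therefore determines each $s_\ell$ to within $O(\tau)$.

Let the coordinates of $\mathbf s$ range over the multiples of $C_4\tau$ in $[-1,1]$. For $C_4$ large, the sets $T^{\mathbf s}\mathcal A_{\mathcal S}$ are disjoint. When $C_4\tau\le1$, there are at least $(C_4\tau)^{-m/2}$ of them. Lemmas A.1 and A.2, with $\theta=1$, give
$$P(\mathcal A_{\mathcal S})\le L^C\{P(T^{\mathbf s}\mathcal A_{\mathcal S})+P(T^{-\mathbf s}\mathcal A_{\mathcal S})\}/2 .$$
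Summing over $\mathbf s$, and then over $\mathcal S$, we obtain $P(\mathcal A_k)\le2^mL^C(C_4\tau)^{m/2}$. Since $m\asymp\log L$, this is at most $L^{-3}$ when $\tau$ is small enough. $\square$

*Proof of Lemma 4.4:* The indices with $L_k<L_o$ contribute $O(J_0)$ to $J_1$. For the other indices, Lemma A.5 gives, on $\Omega$,
$$\log(eL_k)\,\Delta_k/\delta_k\lesssim\Delta_k(R_k+Q_k)+(\log L_k)^2\,1_{\mathcal A_k}.$$
The last terms have total mean $O(\sum_kL_k^{-2})=O(\rho_o)$. By Lemmas A.4 and 4.2(a), the result holds with
$$\mathcal E=\mathcal E_1+J_0+\sum_{k:\,L_k\ge L_o}(\log L_k)^2\,1_{\mathcal A_k}.\qquad\square$$
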